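# CONVEX REGULARIZATION OF POLYNOMIAL SIZE FOR NONDEGENERATE INVERSE SOURCE AND INCLUSION PROBLEMS WITH ONE MEASUREMENT

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We consider the recovery of a body from one exterior measurement of an elliptic field. The body enters through the source term or the zero-order coefficient, as in gravimetry or in scattering by a penetrable obstacle. It belongs to a known compact class of uniformly Lipschitz sets with connected exterior; its topology need not be known. We construct a single strictly convex problem whose minimizer depends in a locally Lipschitz way on the measurement and the operator. If the solutions are nondegenerate, we show that there are finitely many of them and that the minimizer locates one to within $|\log\delta|^{-\gamma}$, where $\delta$ is the data error. No initial guess, source condition or smallness assumption is used, and the number of unknowns is a power of $|\log\delta|$. That power comes from a compactness argument and is not explicit. For the classical gravimetry equation on an interval we also give an explicit exact linear reformulation.

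Key words: *ill-posed, regularization, convex relaxation, inverse source problem, inverse scattering*

## 1 Introduction

Consider the equation

$$F(\Omega)=\bar y \tag{1.1}$$

for an unknown body $\Omega\subset\mathbf R^d$, $d\ge2$, where

$$F(\Omega):=\mathbf A\sigma,\qquad \sigma=\chi_\Omega\,(g+q\,\mathbf G\sigma). \tag{1.2}$$

Here $\chi_\Omega$ is the indicator function, $\mathbf G$ is a Green operator of an elliptic equation, $g$ and $q$ are given functions, and $\mathbf A$ observes the field of the source $\sigma$ from outside. The case $q=0$ is the inverse problem of potential theory. For $q\neq0$, (1.2) is the Lippmann–Schwinger equation of an inclusion probed by one incident field.

Seidman and Vogel [18] ask two things of a regularization of a nonlinear problem, regarding both the operator and the measurement as data:

(1.3)

- (i) for fixed parameters, the regularized problem has exactly one solution, which varies continuously with the data;
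- (ii) with suitable parameters, this solution tends to the true one as the data become exact.

For penalized and constrained least squares they prove (ii), assuming that the true solution is unique. Of (i) they obtain existence and stability along subsequences. They observe that convexity would give the rest, but is a severe restriction on $F$. The same lack of convexity leaves open how the nearly global minimizers in (ii) are to be found.

Our object is to meet both requirements for (1.1) by one convex problem of moderate dimension. The dimension is the issue. Any problem becomes convex if one replaces the unknown by a probability measure on all candidates, but for Lipschitz bodies at resolution $\varepsilon$ this takes $\exp(c\,\varepsilon^{1-d})$ unknowns. We keep only the joint probabilities that $k+1$ points lie inside or outside the body, together with the corresponding conditional sources.

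We show that **a fixed $k$ suffices at every resolution**. The hypotheses are the standing conditions (2.1), (2.4) and a nondegeneracy condition (2.5) on the solutions. The last is automatic in gravimetry and for absorbing inclusions in a diffusive medium. For scattering, at any frequency and nonvanishing contrast, it excludes interior Dirichlet eigenvalues and zeros of the total field on $\partial\Omega$.

Theorem 1 gives (1.3)(i). Theorem 2 gives (1.3)(ii), with a rate, when the solution is unique; otherwise it produces one of the finitely many solutions. Theorem 3 reduces the problem to polynomially many real unknowns. Theorem 4 shows that pairs of points already suffice for the gravimetry equation which is the first example of [18].

Convexity of the Tikhonov functional, or of variants of it, is known locally under conditions on the nonlinearity [7], [13]. The global convex methods known to us use richer data or prescribe the unknown more narrowly. Those of [10], [11] use a far field operator or a Neumann–Dirichlet operator, and [11] concerns finitely many unknowns. Convexification by Carleman weights [14] uses data depending on time, frequency or source position. The lifting in [1] is the closest in spirit; its exactness requires a source condition, verified there for a model with interior data. The global method of [2] begins with a search over a net of candidates. For one wave, the linear tests of [15] give a convex set contained in the convex hull of the scatterer.

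Several ingredients are borrowed. The constraints on the probabilities are those of Sherali and Adams [19], and conditioning is a standard way to analyze such constraints [4]. Treating source and field as separate unknowns follows [5]. Blow-up is a standard tool for free boundaries [17]. Lemma 1 is a Liouville version of Novikov's uniqueness theorem [16], [12], and retains his device of differentiating transversally and comparing the outer boundary with the inner one. What we add is that this argument can be confined to a window comparable in size to the current error. A bounded number of points describes such a window at any scale.

## 2 Well-Posedness of the Lifted Problems

Write $B_r:=B(0,r)$. Let $\mathcal X$ be a family of nonempty open subsets of $B_1$. Let $s_\Omega$ be the signed distance to $\partial\Omega$, negative inside, and set $D(\Omega,\Omega'):=\sup|s_\Omega-s_{\Omega'}|$. Our assumptions on $\mathcal X$ are:

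(2.1)

- (i) $\mathcal X$ is compact for $D$, and each of its members has connected exterior;
- (ii) there are $L,r_0>0$ such that, for each $\Omega_0\in\mathcal X$ and $\xi\in\partial\Omega_0$, there is an orthonormal frame in which every $\Omega\in\mathcal X$ with $D(\Omega,\Omega_0)\le r_0$ coincides in $B(\xi,r_0)$ with the strict subgraph of an $L$-Lipschitz function.

Examples are the star-shaped bodies with radial functions uniformly Lipschitz and bounded away from $0$, and the convex bodies containing some ball of a given radius. Another is the class of all bodies with connected exterior which satisfy interior and exterior ball conditions of a given radius. There neither the number of components nor their genus is prescribed.

Put $\kappa:=(1+L^2)^{-1/2}$. The distance from a point to an $L$-Lipschitz graph is at least $\kappa$ times the vertical distance. The charts therefore give $\Lambda\ge1$ and $0<t_0\le1/(4\Lambda)$ such that, for $\Omega\in\mathcal X$ and $0<t\le t_0$:

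(2.2)

- (i) if $\xi$ is in the closure of $\Omega$, then $B(\xi,\Lambda t)$ contains a closed ball of radius $t$ lying in $\Omega$, and likewise for the complement of $\Omega$;
- (ii) the set $\{|s_\Omega|\le t\}$ has volume at most $\Lambda t$;
- (iii) if $0<s_\Omega(\xi)\le t_0$, there is a unit vector $e$ with $s_\Omega(\xi+\tau e)\ge\kappa(s_\Omega(\xi)+\tau)$ for $0\le\tau\le t_0$.

Call a finite set $J$ *$t$-dense in $U$* if every point of $U\cap B_2$ is within $t$ of $J$. From (2.2)(i):

(2.3) If $\xi\in B_1$ and $J$ is $t$-dense in $B(\xi,\Lambda t)$, then that ball contains some $i\in J$ with $\chi_\Omega(i)=\chi_\Omega(\xi)$.

In particular, two bodies whose indicators agree on a set $t$-dense in $B_2$ are at distance $D\le2\Lambda t$.

Next let $\mathcal Lu:=-\operatorname{div}(a\nabla u)+cu$ in $B_4$. The matrix $a$ is real, symmetric, Lipschitz and uniformly elliptic, and $c$ is real and bounded. Other functions may be complex. With $\mathcal Y$ a Hilbert space, we assume:

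(2.4)

- (i) $\mathbf G:L^2(B_2)\to H^1(B_4)$ is bounded and linear, $\mathcal L\mathbf G\sigma=\sigma$ (extended by zero), and $\int\varphi\,\mathbf G\sigma=\int\sigma\,\mathbf G\varphi$;
- (ii) $\mathbf A:L^2(B_2)\to\mathcal Y$ is bounded and linear, and each functional $\sigma\mapsto\langle\mathbf A\sigma,w\rangle$ has the form $\int\sigma u$ for a weak solution of $\mathcal Lu=0$ in $B_2$;
- (iii) for some ball $\omega\subset B_3\setminus B_2$ and all $t\ge0$, the bounds $|\sigma|\le1$ and $\|\mathbf A\sigma\|\le e^{-t}$ imply $|\mathbf G\sigma|\le Ce^{-\sqrt t}$ on $\omega$;
- (iv) $g,q\in C(\overline{B_2})$, and $I-\chi_\Omega q\mathbf G$ is injective for every $\Omega\in\mathcal X$.

By interior regularity, $\mathbf G$ maps $L^d(B_2)$ compactly into $C(\overline{B_3})$. Thus $\chi_\Omega q\mathbf G$ is compact on $L^d(B_2)$ and norm continuous in $\Omega$. By (iv) and compactness of $\mathcal X$, the operators $(I-\chi_\Omega q\mathbf G)^{-1}$ are uniformly bounded on $L^d(B_2)$. So (1.2) has a unique solution $\sigma_\Omega$. Both $F(\Omega)$ and

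$$f_\Omega:=g+q\mathbf G\sigma_\Omega\in C(\overline{B_2})$$

depend continuously on $\Omega$.

DEFINITION: A body $\Omega$ is *nondegenerate* if

(2.5) $f_\Omega$ has no zero on $\partial\Omega$, and $(\mathcal L-q)u=0$ has no nonzero solution in $H^1_0(\Omega)$.

Three settings illustrate these assumptions.

*Sources.* Let $\mathbf G$ be the Newtonian potential, or a Dirichlet Green operator with $c\ge0$, and observe the field on a ball in $B_3\setminus B_2$. If $q=0$ and $g$ has no zero, every body is nondegenerate.

*Absorbing inclusions.* Let $-\Delta u+\mu\chi_\Omega u=0$ in a smooth bounded domain containing $\overline{B_4}$, with $\mu>0$ and one positive Dirichlet datum. Observe the flux on an open part of the boundary, subtracting that of the harmonic extension $u_0$ of the datum. Then $q=-\mu$, $g=-\mu u_0$ and $f_\Omega=-\mu u$. Condition (2.4)(iii) follows from interior Hölder stability for the Cauchy problem [3]. Every body is nondegenerate by the maximum principle.

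*Scattering.* Let $\mathcal L$ be the Helmholtz operator and $\mathbf G$ the outgoing potential. Let $\operatorname{Im}q\ge0$ and $g=qu^{\rm inc}$. Then (2.4)(iv) is uniqueness for the direct problem [8], and $f_\Omega$ is $q$ times the total field. One may observe the near field or the far field. For the latter, on a ball away from $\overline{B_2}$ the spherical harmonic component of $\mathbf G\sigma$ of degree $n$ is at most $C\min\{\theta^n,(n+2)^{Cn}\|\mathbf A\sigma\|\}$ with $\theta<1$. Splitting the sum at $n=t^{2/3}$ gives (2.4)(iii).

We now define the method. Its parameters are $\alpha>0$, an integer $k\ge0$, and a large integer $N$. Fix $M\ge4M_0+1$, where $M_0:=\max_{\mathcal X}\|f_\Omega\|_\infty$.

A grid of cubes of side $1/N$ divides $B_2$ into *cells*. The centers of the cubes meeting $B_2$ are the *nodes*. A node $i$ is a *neighbor* of the cell $Q$, written $i\sim Q$, if $\operatorname{dist}(i,Q)\le(\Lambda\sqrt d+1)/N$. A cell has at most $n_0$ neighbors, with $n_0$ independent of $N$. By (2.2)(i):

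(2.6) A cell within $1/N$ of $\Omega$ has a neighbor in $\Omega$, and likewise for the complement.

A *pattern* on a set $J$ of nodes is a function $p=\chi_\Omega|_J$ with $\Omega\in\mathcal X$. We say that $\Omega$ *realizes* $p$, and write $|p|:=|J|$. The unknown $v$ consists of real numbers $z_p$ for $|p|\le k+1$ and functions $\sigma_p,f_p\in L^2(B_2)$ for $|p|\le k$, with the product Hilbert norm.

For $|p|\le k$, a node $i$ and $\ell\in\{0,1\}$, put $z_p(i,\ell):=z_{p'}$ if $p':=p\cup\{i\mapsto\ell\}$ is a pattern (possibly $p$ itself), and $z_p(i,\ell):=0$ otherwise. Let $\mathcal C$ be the set of $v$ satisfying, for all such $p,i$ and almost everywhere on each cell $Q$,

$$\begin{gathered}z\ge0,\qquad z_\emptyset=1,\qquad z_p=z_p(i,0)+z_p(i,1),\\ |\sigma_p|\le M\sum_{j\sim Q}z_p(j,1),\qquad |f_p-\sigma_p|\le M\sum_{j\sim Q}z_p(j,0).\end{gathered} \tag{2.7}$$

One may think of $z_p$ as the probability of $p$, and of $\sigma_p/z_p$ as the mean source given $p$. Extending a pattern cannot increase its weight $z_p$. Also $|\sigma_p|,|f_p|\le n_0Mz_p$. Hence

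$$R:=\sup_{\mathcal C}\|v\|\le (CN)^{d(k+1)/2}.$$

Each $\Omega\in\mathcal X$ has a *lift*: put $z_p=1$ if $\Omega$ realizes $p$ and $z_p=0$ otherwise, and take $\sigma_p=z_p\sigma_\Omega$, $f_p=z_pf_\Omega$. The lift belongs to $\mathcal C$ by (2.6).

The operator and the measurement enter only through the real linear map

$$\bar{\mathbf B}(z,\sigma,f):=(\mathbf A\sigma-z\bar y,\ f-zg-q\mathbf G\sigma)\in\mathcal Y\times L^2(B_2).$$

Given a bounded linear approximation $\mathbf B$ to $\bar{\mathbf B}$, and writing $v_p:=(z_p,\sigma_p,f_p)$, the regularized problem is

$$\Phi(v):=\sum_{|p|\le k}\|\mathbf Bv_p\|^2+\alpha\|v\|^2=\min\qquad(v\in\mathcal C). \tag{2.8}$$

The reconstructed image $\hat\chi$ has the value $z_\emptyset(i,1)$ on the cell belonging to the node $i$.

**Theorem 1:** *Assume (2.1), (2.4). For every $\mathbf B$ and $\alpha>0$, problem (2.8) has a unique minimizer and no other local minimizer. The minimizers $v,v'$ for $\mathbf B,\mathbf B'$ satisfy*

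$$\|v-v'\|\le\frac R\alpha\,(\|\mathbf B\|+\|\mathbf B'\|)\,\|\mathbf B-\mathbf B'\|.$$

PROOF: The set $\mathcal C$ is nonempty, closed and convex, and $\Phi$ is continuous and strongly convex. This gives the first assertion. Let $\mathbf B,\mathbf B'$ act blockwise on $v$. Adding the two variational inequalities gives

$$\alpha\|v-v'\|^2\le\langle(\mathbf B'^*\mathbf B'-\mathbf B^*\mathbf B)v',\,v-v'\rangle,$$

and the estimate follows. □

Convergence is the harder question. With $k=0$, for instance, the average of the lifts of two concentric homogeneous balls fits exactly the Newtonian potential of a third ball.

## 3 Localization of Novikov's Argument

We begin with the problem that will arise after rescaling. Write $\xi=(\xi',\xi_d)$.

**Lemma 1:** *Let $\psi_1,\psi_2$ be Lipschitz functions on $\mathbf R^{d-1}$ with bounded difference. Suppose a bounded real function $W$ satisfies*

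$$\Delta W=\chi_{\{\xi_d<\psi_1\}}-\chi_{\{\xi_d<\psi_2\}}\quad\text{in }\mathbf R^d$$

*and vanishes above both graphs. Then $\psi_1=\psi_2$.*

PROOF: We show that the variation of $W$ along upward vertical rays is subharmonic.

Let $\psi^+,\psi^-$ be the maximum and minimum of $\psi_1,\psi_2$. Let $[\psi]$ denote the measure $\varphi\mapsto\int\varphi(\xi',\psi(\xi'))\,d\xi'$. The function $V:=-\partial_dW$ is continuous, belongs to $H^1_{\rm loc}$, vanishes for $\xi_d\ge\psi^+$, and satisfies

$$\Delta V=\nu:=[\psi_1]-[\psi_2].$$

We have $|\nu|=\lambda^++\lambda^-$, where $\lambda^\pm$ is the part of $[\psi^\pm]$ lying over $\{\psi_1\ne\psi_2\}$.

By Kato's inequality (cf. [6]), the distributions

$$\mu^+:=\Delta V_+-\chi_{\{V>0\}}\nu,\qquad \mu^-:=\Delta V_-+\chi_{\{V<0\}}\nu$$

are nonnegative measures. Here this follows by testing the equation with $\Psi'(\pm V)\varphi$, for smooth convex $\Psi$ vanishing on $(-\infty,0]$ and approximating $t_+$. Since $\mu^+-\mu^-=\chi_{\{V=0\}}\nu$, we get

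$$\mu^++\mu^-\ge\chi_{\{V=0\}}|\nu|\ge\lambda^+.$$

Also $(\operatorname{sgn}V)\nu\ge-\lambda^-$, because $V=0$ on the upper graph. Therefore

$$\Delta|V|=\mu^++\mu^-+(\operatorname{sgn}V)\nu\ \ge\ \lambda^+-\lambda^-=[\psi^+]-[\psi^-]. \tag{3.1}$$

Set $Z(\xi):=\int_0^\infty|V(\xi',\xi_d+t)|\,dt$. This is continuous, since locally the range of integration is bounded. Integrating the vertical translates of (3.1) gives

$$\Delta Z\ge\chi_{\{\psi^-<\xi_d<\psi^+\}}\ge0.$$

Both $W$ and $\Delta W$ are bounded, and $W$ is harmonic below $\psi^-$. Gradient estimates thus give $|V|\le C/(1+\psi^+-\xi_d)$ below the upper graph. Hence $Z\le C\log(2+|\xi|)$.

Moreover $Z$ vanishes on an open cone. For large $r$, the mean value inequality on the balls $B(\xi,3r)$, $\xi\in B_r$, yields

$$\sup_{B_r}Z\le\theta\sup_{B_{4r}}Z$$

with a fixed $\theta<1$. Iterating and using the logarithmic bound, we obtain $Z=0$. Then $V=0$, so $W=0$ and $\psi_1=\psi_2$. □

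The next lemma concerns a relaxed source which may be arbitrary in a layer of width $m$ about the true boundary, except that it resembles the source of a body in one small window. We abbreviate $s_{\Omega_*},\chi_{\Omega_*},\sigma_{\Omega_*},f_{\Omega_*}$ to $s_*,\chi_*,\sigma_*,f_*$.

**Lemma 2:** *Assume (2.1), (2.4), and let $\mathcal K\subset\mathcal X$ be a compact set of nondegenerate bodies. There are $\beta\ge1$, depending only on $\mathcal L,L,d$, and constants $K\ge1$, $m_0>0$ with the following property.*

*Let $\Omega_*\in\mathcal K$, $\Omega\in\mathcal X$, $D(\Omega,\Omega_*)\le r_0$, $\xi_0\in\partial\Omega_*$ and $0<m\le m_0$. Put $\varepsilon:=\exp(-m^{-\beta})$. Suppose $|\sigma|,|f|\le n_0M$ on $B_2$, and*

(3.2)

- (i) *$\|\mathbf A\sigma-F(\Omega_*)\|+\|f-g-q\mathbf G\sigma\|_2\le\varepsilon$;*
- (ii) *$|\sigma-\chi_*f|\le\varepsilon$ where $|s_*|>m$;*
- (iii) *within $B(\xi_0,Km)$, one has $\chi_\Omega=\chi_*$ where $|s_*|>m$, and $\sigma=\chi_\Omega f$ where $|s_\Omega|>m/K$.*

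*Then $\chi_\Omega=\chi_*$ at all points of $B(\xi_0,m)$ where $|s_*|>m/4$.*

PROOF: We fix $\beta$ in Step 1. If the assertion fails, there is a sequence of counterexamples with $K\to\infty$ and $Km\to0$. We suppress its index and pass to subsequences freely. Constants are independent of the index. We may suppose $\Omega_*\to\Omega_\infty\in\mathcal K$ and $\xi_0\to\xi_\infty\in\partial\Omega_\infty$. Put

$$W:=\mathbf G(\sigma-\sigma_*),\qquad b:=f-g-q\mathbf G\sigma .$$

Then $|W|\le C$ on $B_3$, $|b|\le C$, $\|b\|_d\le C\varepsilon^{2/d}$, and

$$f=f_*+qW+b. \tag{3.3}$$

*Step 1: eventually $|W|\le m^3$ on $\overline{B_2}\setminus O$, where $O:=\{s_*<2m/\kappa\}$.*

Let $\sigma^\circ$ be the part of $\sigma$ in $\{s_*>m\}$, so $|\sigma^\circ|\le\varepsilon$. The function $W':=W-\mathbf G\sigma^\circ$ differs from $W$ by $O(\varepsilon)$ and solves $\mathcal LW'=0$ in $\{s_*>m\}$. By (2.4)(iii),

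$$|W'|\le C\exp(-m^{-\beta/2})\quad\text{on }\omega.$$

We use the three-ball inequality: if $\mathcal Lu=0$ in $B(\xi,4r)\subset B_3$, then

$$\sup_{B(\xi,2r)}|u|\le C\Big(\sup_{B(\xi,r)}|u|\Big)^{\vartheta}\Big(\sup_{B(\xi,4r)}|u|\Big)^{1-\vartheta}, \tag{3.4}$$

where $C$ and $\vartheta\in(0,1)$ depend only on $\mathcal L$ and $d$. This is [3, Theorem 1.10] combined with local boundedness.

The set $\overline{B_2}\cap\{s_*\ge\kappa t_0/2\}$ eventually lies in a fixed compact subset of the connected open set $B_3\setminus\overline{\Omega_\infty}$. It is therefore reached from $\omega$ by a bounded number of applications of (3.4), in balls which eventually avoid $\{s_*\le m\}$.

Now let $s:=s_*(\xi)\in[2m/\kappa,t_0]$. Use the balls with centers $\xi+\tau e$ from (2.2)(iii) and radii $r(\tau):=\kappa(s+\tau)/8$. Their fourfold enlargements lie in $\{s_*>m\}$. The ball for $\tau=t_0$ lies in the set just treated. Repeatedly replace $\tau$ by $\max\{0,\tau-r(\tau)\}$. Each new ball lies in the double of the preceding one, and $s+\tau$ decreases geometrically.

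Thus every point of $\overline{B_2}\setminus O$ is reached in at most $C+C_1\log(1/m)$ steps, where $C_1$ depends only on $L$. With $\beta_0:=C_1\log(1/\vartheta)$, we obtain there

$$|W'|\le C\exp(-C^{-1}m^{\beta_0-\beta/2}).$$

The choice $\beta:=2\beta_0+2$ proves the claim.

*Step 2: $S:=\sup_{B_2}|W|$ is $O(m^2)$.*

Let $\mathcal L_0:=\mathcal L-c$. By (3.3) and (3.2)(ii),

$$\mathcal L_0W=h_1+h_2+(q\chi_*-c)W\quad\text{in }B_2,$$

where $h_1$ is bounded and supported in $\Sigma:=\{|s_*|\le m\}$, and $\|h_2\|_d\le C\varepsilon^{2/d}$. Let $W_2\in H_0^1(O)$ solve $\mathcal L_0W_2=h_2+(q\chi_*-c)W$, and extend it by zero. The energy estimate and the global supremum bound [9, Theorem 8.16] give

$$\|W_2\|_{H^1}+\|W_2\|_\infty\le C\big(\|W\|_{L^d(B_2)}+\varepsilon^{2/d}\big). \tag{3.5}$$

Let $u$ be the real or imaginary part of $\pm(W-W_2)$. By Step 1, $w:=(u-2m^3)_+$ belongs to $H_0^1(O)$. Its extension by zero satisfies $\mathcal L_0w\le|h_1|$ in $B_2$. By the maximum principle, its supremum $\bar w$ is attained at some $\xi_1\in\Sigma$.

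By (2.2)(i), a ball $B(\xi_1,Cm)$ contains a ball of radius $m$ outside $O$, on which $w=0$. Apply the weak Harnack inequality [9, Theorem 8.18] to $\bar w-w\ge0$. It bounds the mean of this function over $B(\xi_1,Cm)$ by a constant times the sum of $m^2\|h_1\|_\infty$ and its infimum over the concentric ball of half the radius. That infimum is zero, so $\bar w\le Cm^2$. Hence

$$|W-W_2|\le Cm^2\quad\text{on }B_2. \tag{3.6}$$

Suppose $S/m^2\to\infty$. By (3.5), a subsequence of $W_2/S$ converges weakly in $H^1$ and strongly in $L^d$ to some $U$. By (3.6), $W/S$ has the same limit in $L^d$. The function $U$ vanishes outside the Lipschitz set $\Omega_\infty$, so $U\in H_0^1(\Omega_\infty)$. It solves $(\mathcal L-q)U=0$ there. By nondegeneracy $U=0$. Now (3.5) and (3.6) give $S=o(S)$, which is impossible.

*Step 3: rescaling.*

Use the frame of (2.1)(ii) at $\xi_0$ and the variable $\zeta=(\xi-\xi_0)/m$. In $B_K$ the bodies $\Omega,\Omega_*$ become subgraphs of $L$-Lipschitz functions, the second of which vanishes at $0$. By (3.2)(iii), the two functions eventually differ by at most $1/\kappa$ on any given compact set. So they converge locally uniformly to $L$-Lipschitz functions $\psi_1,\psi_2$ with bounded difference.

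By (3.3), Step 2 and $m^{-d/2}\varepsilon\to0$, the rescaled $f$ and $f_*$ tend in $L^2_{\rm loc}$ to the constant $f_\infty:=f_{\Omega_\infty}(\xi_\infty)$. This constant is nonzero by (2.5). The rescaled set $\{|s_\Omega|\le m/K\}$ has locally vanishing measure. Hence the rescaled $\sigma-\sigma_*$ tends in $L^2_{\rm loc}$ to the right side of (3.7) below.

The functions $m^{-2}W(\xi_0+m\zeta)$ are uniformly bounded by Step 2, and bounded in $H^1_{\rm loc}$ by Caccioppoli's inequality. A limit $W_\infty$ is bounded and satisfies

$$-\operatorname{div}(a_\infty\nabla W_\infty)=f_\infty\big(\chi_{\{\zeta_d<\psi_1\}}-\chi_{\{\zeta_d<\psi_2\}}\big) \tag{3.7}$$

for a constant positive definite matrix $a_\infty$. By Step 1 it vanishes for $\zeta_d>\psi_2+2/\kappa^2$. By analyticity it vanishes above both graphs.

Divide by $-f_\infty$ and take the real part. Change variables by $a_\infty^{-1/2}$, followed by a rotation restoring the upward direction. This turns the operator into the Laplacian and preserves the hypotheses on the graphs. Lemma 1 gives $\psi_1=\psi_2$.

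Consequently, in $B(\xi_0,m)$ the two bodies differ only where $|s_*|=o(m)$. This contradicts the choice of the sequence. □

## 4 Convergence of the Lifted Solutions

We first show that a pattern determines the form of its source wherever its nodes are dense. Put $\Lambda':=\Lambda+(\Lambda+1)\sqrt d+1$.

**Lemma 3:** *Let $v\in\mathcal C$, let $\Omega$ realize a pattern $p$ on $J$ with $|J|\le k$, and let $1/N\le t\le t_0$. Then $\sigma_p=\chi_\Omega f_p$ at almost every $\xi$ such that $|s_\Omega(\xi)|>\Lambda't$ and $J$ is $t$-dense in $B(\xi,\Lambda't)$.*

PROOF: Let $i$ be a neighbor of the cell containing $\xi$. Then $B(i,\Lambda t)\subset B(\xi,\Lambda't)$, and $\chi_\Omega$ is constant on the latter ball. Every body realizing $p$ has the value $\chi_\Omega(\xi)$ at $i$. This follows from (2.3) if $i\in B_1$, and is trivial otherwise. Thus $z_p(i,1-\chi_\Omega(\xi))=0$ for all these neighbors, and (2.7) gives the assertion. □

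As in [18], we allow inexact minimization. Our requirements are

$$\|\mathbf B-\bar{\mathbf B}\|\le2^{-N},\qquad\alpha=4^{-N},\qquad v\in\mathcal C,\quad\Phi(v)\le\inf_{\mathcal C}\Phi+4^{-N}. \tag{4.1}$$

For data error $\delta$ one takes $N=\lfloor\log_2(1/\delta)\rfloor$.

**Theorem 2:** *Assume (2.1), (2.4). Suppose that the set $\mathcal S\subset\mathcal X$ of solutions of (1.1) is nonempty and consists of nondegenerate bodies. Then $\mathcal S$ is finite. Moreover, there are $\gamma,\rho>0$ and $k_0,N_0$ such that the following holds for $N\ge N_0$, $k_0\le k\le\log N$, and every $v$ satisfying (4.1).*

*Let $J_0$ be a set of at most $k/2$ nodes which is $\rho$-dense in $B_2$; such sets exist. For each pattern $p$ on $J_0$ there is $\Omega_p\in\mathcal S$ such that*

$$|z_p(i,1)-z_p\,\chi_{\Omega_p}(i)|\le2^{-N/2}\quad\text{for all nodes with }\operatorname{dist}(i,\partial\Omega_p)>N^{-\gamma}. \tag{4.2}$$

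*In particular:*

- (a) *If $\mathcal S=\{\Omega_*\}$, then $|\hat\chi-\chi_*|\le2^{-N/4}$ at all nodes farther than $N^{-\gamma}$ from $\partial\Omega_*$, and $\|\hat\chi-\chi_*\|_{L^1}\le CN^{-\gamma}$.*
- (b) *In general, if $p$ has the largest weight among the patterns on $J_0$, the image $z_p(\cdot,1)/z_p$ satisfies the same estimates relative to $\Omega_p$.*

*The exponent $\gamma$ depends only on $\mathcal L,L,d$. If $F$ is injective on $\mathcal X$ and all bodies are nondegenerate, all constants can be chosen independently of $\bar y\in F(\mathcal X)$.*

PROOF: Take $\beta,K,m_0$ from Lemma 2 with $\mathcal K=\mathcal S$. Decrease $m_0$ so that $m_0\le\min\{r_0,t_0\}$, and put $\gamma:=1/(2\beta)$.

*Finiteness.* Suppose $\Omega\neq\Omega_*$ are solutions with $D(\Omega,\Omega_*)\le m_0/2$. Let $m/2$ be the supremum of $|s_*|$ over their symmetric difference. Then $m\le m_0$, and $m>0$ by (2.2)(i). Choose a point of the symmetric difference with $|s_*|>m/4$, and let $\xi_0$ be a nearest point of $\partial\Omega_*$. Lemma 2, with $\sigma=\sigma_\Omega$ and $f=f_\Omega$, gives a contradiction. So the compact set $\mathcal S$ is uniformly separated, hence finite.

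*The residual.* Comparison with the lift of a solution gives $\Phi(v)\le4^{-N}(2R^2+1)$. Since $R\le\exp(C\log^2N)$, for large $N$ we have

$$\eta:=\max_{|p|\le k}\|\bar{\mathbf B}v_p\|\le2^{-3N/4}. \tag{4.3}$$

From now on we use only (4.3) and $v\in\mathcal C$.

*Choice of $\Omega_p$.* By compactness there is $\varepsilon_1>0$ such that $\|F(\Omega)-\bar y\|\le\varepsilon_1$ implies $D(\Omega,\mathcal S)\le m_0/4$.

If $z_p\le2^{-N/2}$, then (4.2) holds with any solution. Otherwise let $\Omega$ realize $p$, and put $\sigma:=\sigma_p/z_p$, $f:=f_p/z_p$. The residual of $(1,\sigma,f)$ is at most $2^{-N/4}$. By Lemma 3 and (2.2)(ii), for small $\rho$ we have $\sigma=\chi_\Omega f$ outside a set of volume $C\rho$. As all these functions are bounded,

$$\|\sigma-\chi_\Omega(g+q\mathbf G\sigma)\|_d\le C\rho^{1/d}+o(1)\qquad(N\to\infty).$$

The same type of bound follows for $\|\sigma-\sigma_\Omega\|_d$, and then for $\|F(\Omega)-\bar y\|$. Fix $\rho$ so small that this last bound is eventually below $\varepsilon_1$ and that $2\Lambda\rho\le m_0/4$. We obtain a solution $\Omega_*=\Omega_p$ such that

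$$D(\Omega',\Omega_*)\le m_0/2\quad\text{for every }\Omega'\text{ realizing }p. \tag{4.4}$$

*Halving the error.* Measure the weight of wrong labels by

$$E(m):=\max\{z_p(i,1-\chi_*(i)):\ |s_*(i)|>m/2\}.$$

By (4.4), $E(m_0)=0$. We claim that, with $C_0:=2+n_0M$,

$$E(m/2)\le2^kC_0\,e^{m^{-\beta}}\,(\eta+E(m))\qquad(N^{-\gamma}\le m\le m_0). \tag{4.5}$$

It suffices to consider a node $i$ with $m/4<|s_*(i)|\le m/2$. Let $\xi_0$ be a nearest point of $\partial\Omega_*$, and put $t:=m/(2\Lambda'K)$. For large $N$ we have $t\ge2\sqrt d/N$.

Enlarge $J_0$ to a set $J$ of nodes which contains $i$ and is $t$-dense in $B(\xi_0,(K+1)m)$. The number $k_1$ of added nodes is bounded in terms of $K,\Lambda',d$ alone, independently of $m$ and $N$. Choose $k_0$ at least twice this bound, and large enough for $J_0$ to exist. Then $|J|\le k$.

The weight $z_p(i,1-\chi_*(i))$ is the sum of at most $2^k$ weights $z_{p'}$, where $p'$ extends $p$ to $J$ and $p'(i)\ne\chi_*(i)$. Suppose that one of them satisfies

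$$z_{p'}>C_0\,e^{m^{-\beta}}(\eta+E(m)). \tag{4.6}$$

Let $\Omega$ realize $p'$. We check (3.2) for $\sigma:=\sigma_{p'}/z_{p'}$ and $f:=f_{p'}/z_{p'}$.

Condition (i) holds because $2\eta/z_{p'}\le\varepsilon$.

For (ii), let $|s_*(\xi)|>m$. Every neighbor $j$ of the cell containing $\xi$ lies on the same side of $\partial\Omega_*$ and has $|s_*(j)|>m/2$. Therefore

$$z_{p'}(j,1-\chi_*(j))\le z_p(j,1-\chi_*(j))\le E(m).$$

By (2.7), $|\sigma-\chi_*f|\le n_0ME(m)/z_{p'}\le\varepsilon$ at almost every such $\xi$.

For (iii), note that $z_p(j,p'(j))\ge z_{p'}>E(m)$ for all $j\in J$. Thus $p'(j)=\chi_*(j)$ whenever $j\in J$ and $|s_*(j)|>m/2$. Let $\xi\in B(\xi_0,Km)\cap B_1$ with $|s_*(\xi)|>m$. By (2.3) there is $j\in J$ within $\Lambda t\le m/2$ of $\xi$ such that

$$\chi_\Omega(\xi)=p'(j)=\chi_*(j)=\chi_*(\xi).$$

Outside $B_1$ both indicators vanish. This proves the first half of (iii). The second half is Lemma 3, since $\Lambda't\le m/K$.

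In view of (4.4), Lemma 2 applies and gives $\chi_\Omega(i)=\chi_*(i)$. This contradicts the choice of $p'$. So (4.6) is impossible, and (4.5) follows.

*Iteration.* Apply (4.5) for $m=m_0,m_0/2,\dots$ as long as $m\ge N^{-\gamma}$. There are $O(\log N)$ steps, and the numbers $m^{-\beta}$ have sum at most $2\sqrt N$. We arrive at some $m<N^{-\gamma}$ with

$$E(m)\le\eta\exp\big(2\sqrt N+C\log^2N\big)\le2^{-N/2}.$$

This is (4.2).

There are at most $2^{k/2}$ patterns on $J_0$, and their weights sum to $1$. Summing (4.2) over them gives the pointwise bound in (a). Dividing by the largest weight, which is at least $2^{-k/2}$, gives that in (b). The $L^1$ bounds follow from (2.2)(ii). For the final assertion, take $\mathcal K=\mathcal X$ and choose $\varepsilon_1$ by uniform continuity of $F^{-1}$. □

The proof gives no numerical value for $k_0$. The choice $k=\lfloor\log N\rfloor$ is eventually admissible without that knowledge, at the price of quasi-polynomial size.

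No method has a uniform rate better than logarithmic in this generality. The planar body with radial function $\frac12(1+N^{-1}\cos N\theta)^{1/2}$ has the same harmonic moments of degree less than $N$ as the disc $B_{1/2}$. The two boundaries are about $1/(4N)$ apart, while the potentials differ by $O(2^{-N})$ outside $B_2$.

Problem (2.8) still has functions among its unknowns. A discretization must reproduce the data to accuracy about $2^{-N}$, which a direct approximation of the boundary on a grid of polynomial size cannot do. We use instead the fact that different sources can have the same field away from their supports.

**Theorem 3:** *Assume (2.1), (2.4). For large $N$ there is a space $\mathcal V_N\subset L^\infty(B_2)$ of dimension $O(N^{6d})$, depending only on $N,\mathcal L,\mathbf G,g,q$, such that Theorems 1 and 2 remain true when all $\sigma_p,f_p$ are restricted to $\mathcal V_N$. Problem (2.8) then has at most $(CN)^{d(k+6)}$ real unknowns.*

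PROOF: It suffices to find, for each $\Omega\in\mathcal X$, functions $\sigma',f'\in\mathcal V_N$ which can replace $\sigma_\Omega,f_\Omega$ in the lift without violating (2.7), and which satisfy $\|\mathbf A\sigma'-F(\Omega)\|+\|f'-g-q\mathbf G\sigma'\|_2\le C2^{-N}$. Then (4.3) follows as before.

Subdivide the grid into *pixels* $P$ of side $l:=N^{-3}$, with centers $c_P$. For a large fixed $\Gamma$, the interior gradient estimate gives

$$\operatorname*{osc}_Pu\le\frac C\Gamma\,\frac1{|B(c_P,\Gamma l)|}\int_{B(c_P,\Gamma l)}|u| \tag{4.7}$$

whenever $\mathcal Lu=0$ or $(\mathcal L-q)u=0$ in that ball. Here $C$ is independent of $\Gamma$.

*The interior.* For $P\subset B_1$, let $\mathcal H$ be the closed subspace of $L^2(U_P)$ formed by the solutions of $(\mathcal L-q)u=0$ in $U_P:=B(c_P,1/(4N))$. Let $\mathcal H_0\subset\mathcal H$ consist of those with mean zero on every pixel contained in $U_P$. Its codimension is $O(N^{2d})$.

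For $u\in\mathcal H_0$ and $\Gamma$ large, (4.7) shows that $\sup_{B(c_P,r)}|u|$ is at most half of $\sup_{B(c_P,r+2\Gamma l)}|u|$, for $r\le1/(8N)$. After $N$ steps, local boundedness gives

$$\sup_P|u|\le C2^{-N}N^{d/2}\|u\|_{L^2(U_P)}.$$

Let $u_P$ solve $(\mathcal L-q)u_P=g$ in the small ball $U_P$ with zero boundary values. If $U_P\subset\Omega$, then $\mathbf G\sigma_\Omega-u_P$ is a uniformly bounded element of $\mathcal H$. Project it onto $\mathcal H\ominus\mathcal H_0$. It follows that $\sigma_\Omega|_P$ is uniformly within $C2^{-N}$ of the span of $(g+qu_P)|_P$ and $q(\mathcal H\ominus\mathcal H_0)|_P$.

Let $\mathcal U$ be the sum of these spans and of the space of functions constant on pixels. Then $\dim\mathcal U=O(N^{5d})$. Let $\mathcal V_N$ be spanned by the restrictions to cells of $g$ and of the elements of $\mathcal U$ and $q\mathbf G\mathcal U$.

*The boundary layer.* Let $T^*:=\{|s_\Omega|<1/N\}$, and let $\Pi$ denote averaging over pixels. Suppose a bounded function $h$ is supported in a union $T$ of pixels. Let $T'$ be the union of the pixels within $\Gamma l$ of $T$, and suppose its closure lies in $T^*$. For $\Gamma$ large, summing (4.7) gives

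$$\Big|\int(h-\Pi h)u\Big|=\Big|\int h(u-\Pi u)\Big|\le\tfrac12\|h\|_\infty\int_{T'}|u|$$

for all solutions of $\mathcal Lu=0$ in $T^*$. By the Hahn–Banach theorem there is $h'$, supported in $T'$, such that $\|h'\|_\infty\le\frac12\|h\|_\infty$ and $h-\Pi h-h'$ annihilates all these solutions.

Start with $h_0$, the restriction of $\sigma_\Omega$ to the pixels within $1/(2N)$ of $\partial\Omega$, and repeat this construction $N$ times. The supports grow by $O(N^{-2})$ in all, so they stay in $T^*$. Put $\hat h:=\sum_{j<N}\Pi h_j$. Then $|\hat h|\le2M_0$ and $|h_N|\le2^{-N}M_0$. By (2.4)(i),(ii), the function $h_0-\hat h-h_N$ is annihilated by $\mathbf A$, and its image under $\mathbf G$ vanishes in $B_2\setminus T^*$.

*Assembly.* Let $\sigma'\in\mathcal U$ be $\hat h$ plus the approximations of $\sigma_\Omega$ on the pixels of $\Omega$ farther than $1/(2N)$ from $\partial\Omega$. Put $f':=\sigma'$ on the cells farther than $1/N$ from the complement of $\Omega$, and $f':=g+q\mathbf G\sigma'$ on the others.

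Then $\mathbf A(\sigma'-\sigma_\Omega)=O(2^{-N})$. Outside $T^*$, both $\sigma'-\sigma_\Omega$ and $\mathbf G(\sigma'-\sigma_\Omega)$ are $O(2^{-N})$. This gives the required residual bound.

Finally, $\sigma'$ vanishes on the cells farther than $1/N$ from $\Omega$. Since $\|\sigma'-\sigma_\Omega\|_d\to0$ uniformly in $\Omega$, both $|\sigma'|$ and $|f'-\sigma'|$ are at most $4M_0+o(1)\le M$. So (2.6) gives (2.7). □

Theorem 3 counts unknowns. We have not estimated the cost of computing $\mathcal V_N$ or of listing the patterns, neither of which depends on the measurement.

## 5 An Explicit Example

The gravimetry equation quoted in [18] is

$$\int_0^1\bar\Theta(\tau,x(\tau))\,d\tau=\bar y,\qquad[\bar\Theta(\tau,h)](t):=\ln\frac{(t-\tau)^2+H^2}{(t-\tau)^2+(H-h)^2}, \tag{5.1}$$

with $\bar y\in L^2(0,1)$. The potential here can be continued around the ends of the unknown curve, so it is determined on both sides. For this reason conditioning on one point suffices, and no Lipschitz bound is needed.

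Assume that a solution $\bar x$ takes values in $[h_0,h_1]$, where $h_1<H$, and satisfies

$$|\bar x(\tau)-\bar x(\tau')|\le\varpi(|\tau-\tau'|).$$

Here $\varpi$ is a known continuous nondecreasing function on $[0,\infty)$ with $\varpi(0)=0$. A bound on the $H^1$ penalty of [18] gives $\varpi(t)=C\sqrt t$.

Put $\mathcal R:=[0,1]\times[h_0,h_1]$. Let $\bar\nu$ be the law of $(\tau,\bar x(\tau))$ for uniformly distributed $\tau$. Let $\mathcal P$ be the set of laws $\pi$ of pairs $X=(\tau,h)$, $X'=(\tau',h')$ in $\mathcal R$ such that:

(5.2)

- (i) $\pi$ is symmetric in $X,X'$;
- (ii) $|h-h'|\le\varpi(|\tau-\tau'|)$ almost surely;
- (iii) $\tau'$ is uniformly distributed and independent of $X$.

Since the law of $\tau'$ is prescribed, these conditions are linear in $\pi$. Thus $\mathcal P$ is convex and weak-$*$ compact.

**Theorem 4:** *Under these assumptions, $\bar\nu\otimes\bar\nu$ is the only $\pi\in\mathcal P$ satisfying*

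$$\int\varphi(X)\,[\bar\Theta(X')-\bar y]\,d\pi=0\qquad\text{for all }\varphi\in C(\mathcal R). \tag{5.3}$$

PROOF: The product measure clearly satisfies (5.2), (5.3). Let $\pi$ be any solution, $\mu$ the law of $X$, and $\mu^X$ the conditional law of $X'$ given $X$. For almost every $X=(\tau,h)$, the measure $\mu^X$ has uniform first coordinate, is supported in $\{|h'-h|\le\varpi(|\tau'-\tau|)\}$, and satisfies $\int\bar\Theta\,d\mu^X=\bar y$. Define

$$V^X(\zeta):=\int\ln|\zeta-X'|\,d(\mu^X-\bar\nu)(X'),$$

and define $V$ in the same way from $\mu$. These measures give mass at most $2r$ to any disc of radius $r$, so the potentials are continuous on $\mathbf R^2$. They tend to zero at infinity because the masses agree.

The data say that $V^X=0$ on $[0,1]\times\{H\}$. By analyticity it vanishes on the whole line at height $H$, and by the maximum principle above that line. Hence it vanishes on the unbounded component of the complement of the two supports.

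If $h\le\bar x(\tau)$, that component contains the region $\{h'>\bar x(\tau)+\varpi(|\tau'-\tau|)\}$. If $h\ge\bar x(\tau)$, it contains $\{h'<\bar x(\tau)-\varpi(|\tau'-\tau|)\}$. In either case continuity gives

$$V^X(\tau,\bar x(\tau))=0.$$

Now average over $h$ given $\tau$. By (5.2)(i),(iii), $X'$ is independent of $\tau$ and has law $\mu$. Thus $V(\tau,\bar x(\tau))=0$ for almost every $\tau$, and so for every $\tau$. Averaging over $X$ also shows that $V=0$ outside $\mathcal R$.

The complement of the graph of $\bar x$ is connected, and $V$ is subharmonic there. The maximum principle gives $V\le0$, and the strong maximum principle then gives $V=0$. So $\mu=\bar\nu$. Now $X'$ is a function of $\tau'$, and (5.2)(iii) yields $\pi=\bar\nu\otimes\bar\nu$. □

To obtain a regularization, choose sequences $\{\varphi_n\}$ and $\{\psi_n\}$ dense in the unit balls of $C(\mathcal R)$ and $C(\mathcal R^2)$. For data $[\Theta,y]\in C(\mathcal R;L^2)\times L^2$ and $\alpha>0$, solve

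$$\sum_n2^{-n}\Big(\Big\|\int\varphi_n(X)[\Theta(X')-y]\,d\pi\Big\|^2+\alpha\Big|\int\psi_n\,d\pi\Big|^2\Big)=\min\qquad(\pi\in\mathcal P), \tag{5.4}$$

and let $x(\tau)$ be the conditional mean of $h$ given $\tau$.

The functional is strictly convex in $\pi$ and jointly continuous in $\pi$, the data and $\alpha\ge0$. By compactness, its unique minimizer depends continuously on the data. Conditioning (5.2)(ii) on $(\tau,\tau')$ shows that $x$ has modulus of continuity $\varpi$. The Arzelà–Ascoli theorem then makes $\pi\mapsto x$ continuous into $C[0,1]$. This gives (1.3)(i).

If $[\Theta,y]\to[\bar\Theta,\bar y]$ and $\alpha\to0$, at any relative speed, every cluster point of the minimizers satisfies (5.3). By Theorem 4, $x\to\bar x$ uniformly, which is (1.3)(ii).
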